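# The limit of bias reduction for the conditional tail index under an oscillation condition and a power-mixture second-order term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail index of a heavy-tailed response given a random covariate can be estimated by integrating the empirical log-quantile function of the observations in a ball. Let $m$ be their expected number and $-r$ the second-order parameter. Gardes and Stupfler proved asymptotic normality when the log-quantile function oscillates little over the ball and at most about $m^{2r/(1+2r)}$ order statistics are used. We assume that, at the center of the ball, the second-order term is an unknown signed mixture of the powers $t^{-z}$, $z\ge r$, with $r$ known. A correction of the weights, which involves no second-order estimation, then allows every exponent below $\pi r/(1+\pi r)$. It leaves no asymptotic bias and changes neither the variance nor the oscillation condition. Under these hypotheses, no estimator can guarantee the corresponding rate for a larger exponent. We also study the minimax error when the oscillation is at most $m^{-b}$, $0<b<1/2$. We find its exact constant below a critical value of $b$ and its exact exponent above that value.

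**AMS Subject Classifications:** 62G05, 62G20, 62G32, 62C20.

**Keywords:** Conditional tail index, random covariate, bias reduction, asymptotic normality, minimax lower bound.

## 1 Introduction

The extremes of a heavy-tailed variable, such as an insurance claim or a wind speed, are governed by its tail index. When a covariate is recorded, this index becomes a function $\gamma(x)$, which is usually estimated from the largest responses observed near $x$. Local versions of the estimators of Hill [13] and Csörgő et al. [5] were studied by Gardes and Girard [9] for a fixed design, and by Goegebeur et al. [11] and Gardes and Stupfler [10] for random covariates.

Such estimators have two systematic errors: the conditional distribution at $x$ is not exactly Pareto, and the neighboring distributions differ from it. In [10], the first is controlled by a second-order condition with parameter $-r$. The second is controlled by the uniform oscillation $\omega_n$ of the log-quantile function over a ball holding $m$ observations on average. An estimator using about $v$ order statistics is shown to be asymptotically normal under conditions which require $v^{1/2}\omega_n\to0$ and $v\le m^{2r/(1+2r)+o(1)}$. The construction of a bias-reduced version is left there as an open problem.

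If only the size of the second-order term is bounded, this exponent cannot be improved, even without a covariate (Hall and Welsh [12], Drees [7]). Bias reduction therefore relies on the form of that term. The usual approach fits one leading power: see Feuerverger and Hall [8], Beirlant et al. [2], Caeiro et al. [4], whose correction preserves the variance, and [9, 11] with covariates. Recently, Zhou [18] obtained uniformly valid inference without covariates when the leading exponent is unknown. These methods gain a power of the sample size when a gap separates the leading exponent from the remainder.

The aim of this paper is to find how much bias can be removed without such a gap, while keeping the tolerance to oscillation. We assume that the second-order term at $x$ is a finite signed mixture of powers $t^{-z}$, $z\ge r$, where $r$ is known. The answer is that $2r$ can be replaced by any number below $\pi r$, and by no number above it. We also determine the minimax trade-off between $m$ and $\omega_n$. It has a phase transition at the same constant, beyond which the optimal exponent is obtained by solving Kepler's equation.

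Several of our tools come from elsewhere. The duality between linear estimators and two-point bounds goes back to Donoho and Liu [6], and Polyanskiy et al. [15] combined it with the three-lines theorem. Brown and Grabovsky [3] proved power laws for the related deterministic problem of extrapolating completely monotone functions. Hyperbolic contours are standard in Laplace inversion [17], and random signs are a standard way to obtain lower bounds for a fixed distribution [1].

The framework is given in Section 2, and the results are stated and discussed in Section 3. Section 4 contains concluding remarks. Proofs are in the Appendix.

## 2 Framework

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathcal E\times(0,\infty)$, where $(\mathcal E,d)$ is a metric space. The quantile $q(\alpha|x')$ of order $1-\alpha$ of $Y$ given $X=x'$ is assumed continuous and strictly decreasing in $\alpha$. We work with
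$$Q(s|x')=\log q(e^{-s}|x'),\qquad s>0 .$$
The second-order condition of [10] at a point $x'$ reads:

**(S)** $Q'(\log t|x')=\gamma(x')+\Delta(t|x')$, where $\Delta(\cdot|x')$ has ultimately constant sign and its absolute value is regularly varying with index $\rho(x')<0$.

Fix $x\in\mathcal E$ and $r>0$, and let $S=[r,\infty)$. For a finite signed measure $\mu$ on $S$, with total variation $\|\mu\|$, put
$$g_\mu(s)=-\int_S z^{-1}e^{-zs}\,\mu(dz),\qquad s\ge0 .$$
Our model concerns the point $x$ only:

**(M)** There are $\gamma(x)>0$, $c_0\in\mathbb R$, $s_0\ge0$ and a finite signed measure $\mu$ on $S$ such that $Q(s|x)=c_0+\gamma(x)s+g_\mu(s-s_0)$ for $s>s_0$.

In other words, $\Delta(t|x)=\int_S(t/t_0)^{-z}\mu(dz)$ for $t>t_0=e^{s_0}$.

Let $B(x,h)$ be the closed ball with center $x$ and radius $h=h(n)$. Let $M$ be the number of covariates in it, and assume that $m=\mathbb E(M)\to\infty$. For a fixed $\delta>0$, the oscillation of [10] is
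$$\omega_n=\sup_{m^{-1-\delta}\le\alpha\le1-m^{-1-\delta}}\ \sup_{x'\in B(x,h)}\left|\log\frac{q(\alpha|x')}{q(\alpha|x)}\right| .$$
We estimate $Q(s|x)$ by $\widehat Q(s)$, the logarithm of the $(\lfloor Me^{-s}\rfloor+1)$th largest response in the ball. The weights satisfy condition (A1) of [10], which after rescaling is:

**(A)** $\Psi$ is integrable on $(0,1)$, and $\Phi(t)=t^{-1}\int_0^t\Psi$ is a nonincreasing, square-integrable probability density on $(0,1)$.

Let $u$ be a $(0,1)$-valued function, regularly varying with index $-a\in(-1,0)$. Put $v=mu(m)$ and $T=-\log u(M)$. The integrated log-quantile estimator of [10] is
$$\widehat\gamma=\int_0^1\Psi(t)\big[\widehat Q(T-\log t)-\widehat Q(T)\big]\,dt=\int\widehat Q\,d\nu_T .$$
Here $\nu_T$ is the translate by $T$ of a fixed finite signed measure $\nu_0$ on $[0,\infty)$, and it satisfies $\int d\nu_T=0$ and $\int s\,\nu_T(ds)=1$. The oscillation condition of [10, Theorem 2] is:

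**(O)** $v^{1/2}\omega_n\to0$.

## 3 Asymptotic properties

### 3.1 Main results

We first show that the bias of any weighting of high quantiles can be reproduced, very accurately, by very small weights on lower quantiles.

**Proposition 1.** *Let $\theta\in(0,\pi/2)$. There is $c>0$ such that, for all large $T$ and every finite signed measure $\nu$ on $[T,\infty)$, some signed measure $\psi$ on $[\sqrt T,T]$ satisfies*
$$\int d\psi=\int s\,\psi(ds)=0,\qquad \|\psi\|\le e^{-cT}\|\nu\|,$$
$$\sup_{z\ge r}\ \frac1z\left|\int e^{-z(s-\sqrt T)}\,(\nu-\psi)(ds)\right|\le e^{-\theta rT}\|\nu\| .$$

These are convex constraints on $\psi$ which do not involve the responses. Let $\psi_T$ be any solution for $\nu=\nu_T$, and define
$$\widetilde\gamma=\widehat\gamma-\int\widehat Q\,d\psi_T .$$
When $M=0$ or $T$ is too small for Proposition 1, the definition is arbitrary.

**Theorem 1.** *Assume (M), (A) and (O), and let $a>1/(1+\pi r)$. Choose $\theta$ with $(1-a)/(2ra)<\theta<\pi/2$. Then*
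$$v^{1/2}\big(\widetilde\gamma-\gamma(x)\big)\xrightarrow{d}\mathcal N\Big(0,\ \gamma^2(x)\int_0^1\Phi^2(t)\,dt\Big).$$

The variance is that of [10, Theorem 2], whose hypotheses force $a\ge1/(1+2r)$ when $\rho(x)=-r$. Our next result shows that the constant $\pi$ cannot be increased, whatever the estimator.

**Theorem 2.** *Let $X$ be uniform on $\mathcal E=[0,1]$, let $x=0$, and let $a<1/(1+\pi r)$. There is a sequence $h\to0$, with $m\to\infty$, having the following property. For every sequence of estimators $\gamma_n$ based on the whole sample, there is a conditional distribution, not depending on $n$, which satisfies (M) and (O) and for which*
$$\limsup_{n\to\infty}\mathbb P\big(v^{1/2}|\gamma_n-\gamma(x)|>C\big)\ge\tfrac12\quad\text{for every }C>0 .$$
*It can be chosen so that $Q$ is jointly continuous and (S) holds at every point with $\rho=-r$.*

We now quantify what each level of oscillation allows. Fix any covariate distribution with $\mathbb P(X=x)=0$ and any sequence $h$ with $m\to\infty$. Fix also $s_0\ge0$, $A>0$ and $0<\gamma_1<\gamma_2$. Let $\mathcal P_n(b)$ be the set of conditional distributions satisfying (M) with this $s_0$ and
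$$\|\mu\|\le A,\qquad \gamma(x)\in[\gamma_1,\gamma_2],\qquad\omega_n\le m^{-b}.$$
The minimax error $R_n(b)$ is the infimum of those $\varepsilon$ for which some estimator $\gamma_n$ satisfies $\mathbb P(|\gamma_n-\gamma(x)|>\varepsilon)\le1/4$ throughout $\mathcal P_n(b)$. Put
$$b_*=\frac{\pi r}{2(1+\pi r)} .$$
For $b_*<b<1/2$, let $K=2b/(1-2b)$. Since $K>\pi r$, the equations
$$\varphi_1+K\sin\varphi_1=\pi\big(r+\tfrac12\big),\qquad \varphi_0+K\cos\varphi_1\tan\varphi_0=\frac\pi2$$
define unique angles $0<\varphi_0<\varphi_1<\pi/2$. Set
$$\kappa(b)=\frac{2b}{\pi}\arccos\frac{\tan\varphi_0}{\tan\varphi_1}+\frac{1-2b}{\pi}\arccos\frac{\sin\varphi_0}{\sin\varphi_1}.$$

**Theorem 3.** *As $n\to\infty$:*

*i) If $0<b<b_*$, then*
$$R_n(b)\sim\frac{2}{1-b/b_*}\ \frac{m^{-b}}{\log m}.$$

*ii) If $b_*<b<1/2$, then $R_n(b)=m^{-\kappa(b)+o(1)}$, and $\kappa(b)<b$.*

*The upper bounds are obtained with weighted integrals of $\widehat Q$. The lower bounds remain true if $Q$ is required to be jointly continuous and to satisfy (S) at every point with $\rho=-r$.*

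Below $b_*$, the best error is thus smaller than the oscillation. Above $b_*$, it exceeds the oscillation by a power of $m$. For $r=1$, the fastest rate in [10] has exponent $1/3$, whereas $b_*\approx0.379$ and $\kappa(0.45)\approx0.391$.

### 3.2 Discussion of the hypotheses

Suppose that $q(\alpha|x)=\alpha^{-\gamma(x)}G(\alpha^{|\rho|})$, with $G$ analytic near $0$ and $G(0)>0$. Expanding $\log G$ gives (M) for every $r\le|\rho|$. This covers the Fréchet, absolute Student and Burr distributions, which are the three examples of [10]. The correction needs only the lower bound $r$.

Condition (M) also allows arbitrarily close exponents and continuous mixtures. For instance, if $\mu$ is uniform on $[r,r+1]$ and $s_0=0$, then $\Delta(t|x)\sim t^{-r}/\log t$. Subtracting finitely many fixed powers from this function cannot improve its exponent, yet Theorem 1 applies.

Now let $\mathcal E=\mathbb R^D$ and $m\asymp nh^D$. Assume the Hölder conditions of order $\beta$ in [10, Section 3.2], so that $\omega_n=O(h^\beta\log m)$. For $\rho(x)=-r$, the optimal rate computed there is $n^{\xi_0}$, where
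$$\xi_0=\Big(2+\frac D\beta+\frac1r\Big)^{-1}.$$
If (M) also holds, Theorem 1 gives every rate $n^\xi$ with
$$0<\xi<\xi_1=\Big(2+\frac D\beta+\frac2{\pi r}\Big)^{-1}.$$
Indeed, take $h=n^{-\xi_1/\beta}$, so that $m\asymp n^{\xi_1/b_*}$, and take $u(z)\sim z^{-a}$ with $(1-a)/2=b_*\xi/\xi_1$. For $D=\beta=1$ and $r=1/2$, we have $\xi_0=0.2$ and $\xi_1\approx0.234$. We do not claim that $\xi_1$ is minimax over Hölder classes. These constrain the oscillation at every radius, whereas (O) concerns one radius for each $n$.

## 4 Concluding remarks

Under (M) and (O), the range of asymptotic normality of integrated log-quantile estimators extends from $a\ge1/(1+2r)$ to $a>1/(1+\pi r)$, and no estimator goes below that threshold. The boundary cases $a=1/(1+\pi r)$ and $b=b_*$ are not treated. Our lower bounds do not exclude faster rates when the exponents are known to be separated, or when (M) holds uniformly over the ball.

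The results are asymptotic, and the constant $c$ given by our proof is small when $\theta$ is near $\pi/2$. The finite-sample behavior of the correction and adaptation to $r$ remain to be studied.

## Appendix

### A.1 Auxiliary results

We write $L=\log m$, and $C$ denotes a constant which may change from line to line. A *profile* is a function
$$p(s)=c_0+\varepsilon s+g_\mu(s),\qquad s\ge0,$$
and $\varepsilon$ is its *slope*. The first lemma is the source of the constant $\pi$.

**Lemma 1.** *Let $\theta\in(0,\pi/2)$. There is $c>0$ such that, for all large $T$ and every profile $p$,*
$$\sup_{s\ge T}|g_\mu(s)|\le e^{-cT}\sup_{[0,T]}|p|+e^{-\theta rT}\|\mu\| .$$

**Proof of Lemma 1.** We first show that there are $c,s_1>0$ such that every $g(s)=\int_Se^{-zs}\mu(ds')$, written with $\mu(ds')=\mu(dz)$ as a Laplace transform in $z$, satisfies
$$|g(s)|\le e^{-cs}\|g\|_\infty+e^{-\theta rs}\|\mu\|,\qquad s\ge s_1. \tag{1}$$
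Assume $\|\mu\|=1$, and let $G(\zeta)=\int_S(z-\zeta)^{-1}\mu(dz)$. Then $|G(\zeta)|\le1/\operatorname{dist}(\zeta,S)$. For $\Re\zeta<0$ we also have $G(\zeta)=\int_0^\infty e^{\zeta s}g(s)\,ds$, so that $|G(\zeta)|\le\|g\|_\infty/|\Re\zeta|$.

Fix $\theta<\theta_1<\theta_2<\pi/2$. Choose $\tau\in(0,1)$ so small that $\sin(\tau\theta_2)>\tau\theta_1$. Then choose $\eta>0$ so small that the map
$$\zeta(w)=-\eta+(r+\eta)\sin w$$
satisfies $\zeta(\tau\theta_2)\ge\tau\theta_1r$. This map sends the strip $0\le\Re w\le\theta_2$ to a set at positive distance from $S$, and the line $\Re w=0$ to the line $\Re\zeta=-\eta$. The three-lines theorem gives $|G|\le C\|g\|_\infty^{1-\tau}$ on the hyperbola $\Gamma=\{\zeta(\tau\theta_2+iy):y\in\mathbb R\}$.

The set $S$ lies to the right of $\Gamma$. By Cauchy's formula and Fubini's theorem,
$$g(s)=\frac1{2\pi i}\int_\Gamma e^{-\zeta s}G(\zeta)\,d\zeta,\qquad s>0 .$$
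On $\Gamma$ we have $\Re\zeta=\zeta(\tau\theta_2)+(r+\eta)\sin(\tau\theta_2)(\cosh y-1)$ and $|d\zeta|\le C\cosh y\,dy$. Hence $|g(s)|\le C\|g\|_\infty^{1-\tau}e^{-\tau\theta_1rs}$ for $s\ge1$. If $c(1-\tau)<\tau(\theta_1-\theta)r$, this is at most $(e^{-cs}\|g\|_\infty)^{1-\tau}(e^{-\theta rs})^\tau$ for large $s$, and (1) follows.

Now take $g(s)=p(s)-2p(s+1)+p(s+2)$. This is the Laplace transform of $-z^{-1}(1-e^{-z})^2\mu(dz)$, whose total variation is at most $\|\mu\|/r$. Bounding $g$ directly on $[0,T-2]$ and by (1) elsewhere, we get for large $T$
$$\|g\|_\infty\le4\sup_{[0,T]}|p|+\tfrac12\|g\|_\infty+Ce^{-\theta rT}\|\mu\| .$$
Moreover $g_\mu(s)=\sum_{j\ge0}(j+1)g(s+j)$. Applying (1) to each term proves the lemma up to a constant factor. That factor is absorbed by starting from a slightly larger $\theta$ and decreasing $c$. ∎

We may write $\log Y_i=Q(E_i|X_i)$, where the $E_i$ are independent standard exponential variables, independent of the covariates. Let $\widehat E(s)$ be the $(\lfloor Me^{-s}\rfloor+1)$th largest of those $E_i$ with $X_i\in B(x,h)$. The coupling in the next lemma is that of [10, Lemma 3].

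**Lemma 2.** *Assume (M). With probability tending to one, for all $s\ge s_0+1$,*
$$|\widehat Q(s)-Q(\widehat E(s)|x)|\le\omega_n,\qquad |Q(\widehat E(s)|x)-Q(s|x)|\le(\gamma(x)+\|\mu\|)\,|\widehat E(s)-s| .$$
*For $\lambda\in[1/4,1/2]$ and any signed measure $\nu$ on $(0,\infty)$ depending only on $n$ and $M$,*
$$\int|\widehat E(s)-s|\,|\nu|(ds)=O_{\mathbb P}\Big(\int(e^s/m)^\lambda\,|\nu|(ds)\Big).$$
*For fixed $s_0$, both statements are uniform in the conditional distribution.*

**Proof of Lemma 2.** With probability at least $1-2m^{-\delta}$, every $e^{-E_i}$ in the ball lies in the range defining $\omega_n$. Then $|\log Y_i-Q(E_i|x)|\le\omega_n$ for these indices, and the same bound holds between order statistics.

Condition on $M$ and put $j=\lfloor Me^{-s}\rfloor+1$. By Rényi's representation, $\widehat E(s)$ has mean $\sum_{i=j}^M1/i$ and variance at most $2/j$. The conditional mean of $|\widehat E(s)-s|$ is therefore at most $C(e^s/M)^{1/2}$ if $s\le\log M$, and at most $C+s-\log M$ otherwise. Both bounds are at most $C(e^s/M)^\lambda$. Since $M/m\to1$ in probability, Markov's inequality gives the second statement.

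Finally, $\widehat E$ is nondecreasing, $\mathbb P(\widehat E(s_0+1)>s_0)\to1$, and $|Q'(\cdot|x)|\le\gamma(x)+\|\mu\|$ on $(s_0,\infty)$. This gives the remaining inequality. ∎

The exponent $\kappa(b)$ is the value at the origin of an explicit potential. We use standard facts on removable points and the extended maximum principle; see [16, Section 3.6].

**Lemma 3.** *Let $b_*<b<1/2$ and $\Pi=\{\Re z>-1/2\}$. There are a set $I=\{iy:|y|\ge y_*\}$, with $y_*>0$, and a uniformly continuous function $H:\overline\Pi\to[0,1/2]$ such that:*

*i) $H$ is subharmonic on $\Pi$ and harmonic on $\Pi\setminus(S\cup I)$;*

*ii) $H=0$ on $S$, $H=b$ on $I$, and $H=1/2$ on $\partial\Pi$;*

*iii) $H\le b$ on $i\mathbb R$, and $H(0)=\kappa(b)\in(0,b)$.*

**Proof of Lemma 3.** Put $K'=K\cos\varphi_1$ and $\zeta_1=\tan\varphi_1$, and define
$$Z(\zeta)=-\frac12+\frac{K'\zeta+\arctan\zeta}{\pi},\qquad\Re\zeta>0 .$$
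Then $Z(\zeta_1)=r$ and $Z(\tan\varphi_0)=0$. On the open first quadrant, which is convex, $\Im Z'<0$, so $Z$ is injective there. Also $Z$ commutes with conjugation, increases on $(0,\infty)$, and preserves the sign of the imaginary part. Thus $Z$ is injective on the half-plane.

The map $Z$ tends to infinity at $\pm i$ and at $\infty$. Its other boundary values are
$$Z(iy)=\begin{cases}-\frac12+\frac i\pi\big(K'y+\operatorname{artanh}y\big),&|y|<1,\\[2pt] \frac i\pi\big(K'y+\operatorname{artanh}(1/y)\big),&|y|>1.\end{cases}$$
On $(1,\infty)$, $\Im Z(iy)$ decreases from $+\infty$ to a minimum $y_*>0$ at $y_0=(1+1/K')^{1/2}$, and then increases to $+\infty$. Hence $Z$ maps the half-plane conformally onto $\Pi\setminus I$. The sign of $Z'(iy)$ shows that $1<y<y_0$ corresponds to the left side of the upper slit, and $y>y_0$ to its right side.

With principal branches, define for $\zeta\notin[\zeta_1,\infty)$
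$$V(\zeta)=\frac{2b}\pi\arccos\frac\zeta{\zeta_1}+\frac{1-2b}\pi\arccos\frac{\zeta}{\sin\varphi_1\sqrt{1+\zeta^2}},$$
and let $H=\Re V\circ Z^{-1}$. On the closed right half-plane, $\Re\arccos$ is continuous with values in $[0,\pi/2]$. It equals $\pi/2$ on $i\mathbb R$ and $0$ on $[1,\infty)$. At $\zeta=iy$, the argument of the second arccosine is imaginary if $|y|<1$, and real and larger than $1$ if $|y|>1$. So $H$ extends continuously to $\overline\Pi$, takes values in $[0,1/2]$, and satisfies ii). Also $H(0)=\kappa(b)>0$.

Differentiation gives
$$\frac{dV}{dZ}=-\frac{1-2b}{\cos\varphi_1}\,(\zeta_1^2-\zeta^2)^{-1/2}. \tag{2}$$
The gradient of $H$ is thus bounded outside any neighborhood of $r$, so the continuous function $H$ is uniformly continuous.

At $\zeta=iy$, $y>1$, the right-hand side of (2) is real and increases with $y$. The horizontal derivative of $H$ is therefore larger on the right side of the upper slit than on its left side. By symmetry the same holds for the lower slit. So $H$ is subharmonic across $I$, the two endpoints being removable. It is subharmonic across $S$ because it is nonnegative and vanishes there. This proves i).

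Finally, the vertical derivative of $H$ is $-\Im(dV/dZ)$, which is positive when $\zeta$ is in the open first quadrant. Hence $H(iy)$ increases strictly from $\kappa(b)$ to $b$ on $[0,y_*]$. Symmetry gives iii). ∎

We next construct the perturbations used in the lower bounds.

**Lemma 4.** *Let $b\in(0,1/2)$, $b\ne b_*$, and $T_m=(1-2b)L+\sqrt L$. For large $m$ there is a profile $p$ such that*
$$0<\varepsilon\le\frac1L,\quad\|\mu\|\le\frac1L,\quad\sup_{[0,T_m]}|p|\le m^{-b},\quad|p'(s)|\le m^{-b}e^{(s-T_m)_+/2}\ \ (s\ge0). \tag{3}$$
*Its slope satisfies*
$$\varepsilon\ge\frac{2-o(1)}{1-b/b_*}\,\frac{m^{-b}}L\ \ \text{if }b<b_*,\qquad\varepsilon\ge m^{-\kappa(b)-o(1)}\ \ \text{if }b>b_* .$$

**Proof of Lemma 4.** Let $\varepsilon_*$ be the supremum of the slope under the last three constraints in (3). It is positive and finite. Profiles can be scaled down, so it suffices to prove the lower bounds for $\varepsilon_*$.

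Embed the profiles, through
$$p\mapsto\big(L\mu,\ m^bp,\ m^be^{-(\cdot-T_m)_+/2}p'\big),$$
in the product of the space of finite measures on $S$, $C[0,T_m]$ and $C_0[0,\infty)$, with the maximum norm. The slope is a linear functional of norm $\varepsilon_*$. By the Hahn–Banach and Riesz theorems, there are measures $\psi_0$ on $[0,T_m]$ and $\psi_1$ on $[0,\infty)$, and a functional $\Lambda$, such that every profile satisfies
$$\varepsilon=\int p\,d\psi_0+\int p'\,d\psi_1+\Lambda(\mu),$$
with
$$\|\psi_0\|+\int e^{(s-T_m)_+/2}|\psi_1|(ds)\le m^b\varepsilon_*,\qquad\|\Lambda\|\le L\varepsilon_* .$$
Define
$$f(z)=\int\frac{1-e^{-zs}}z\,\psi_0(ds)+\int e^{-zs}\,\psi_1(ds).$$
This function is holomorphic on $\Pi=\{\Re z>-1/2\}$ and continuous on its closure. The choices $p=1$, $p(s)=s$ and $p=g_{\delta_z}$ give $\int d\psi_0=0$, $f(0)=1$, and $f(z)=-\Lambda(\delta_z)$ for $z\in S$. Consequently,
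$$|f|\le L\varepsilon_*\ \text{on }S,\qquad|f|\le T_mm^b\varepsilon_*\ \text{on }\{\Re z\ge0\},\qquad|f|\le T_me^{T_m/2}m^b\varepsilon_*\ \text{on }\overline\Pi. \tag{4}$$

Suppose that $b>b_*$. The function $\log|f|-LH$ is subharmonic and bounded above on $\Pi\setminus(S\cup I)$. By (4), it is at most $\log\varepsilon_*+o(L)$ on the boundary, uniformly. The maximum principle, applied at $0$, gives $\log\varepsilon_*\ge-\kappa(b)L-o(L)$.

Suppose that $b<b_*$. Put $t_1=2b/(\pi r)$ and $t_2=1-2b$, so that $t_2-t_1=1-b/b_*$. Consider a subsequence along which $Lm^b\varepsilon_*\to\ell<\infty$. The images of $L\psi_0$ under $s\mapsto s/L$ have a weak limit $\psi_\infty$ along a further subsequence. It is supported in $[0,t_2]$. Since $\|\psi_1\|\to0$,
$$\|\psi_\infty\|\le\ell,\qquad\int d\psi_\infty=0,\qquad\int t\,\psi_\infty(dt)=1 .$$
By (4), $|f|\le C$ on the right half-plane and $|f|\le Cm^{-b}$ on $S$. The maximum principle gives
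$$|f(z)|\le C\exp\Big(-\frac{2bL}\pi\,\Re\arcsin\frac zr\Big),\qquad\Re z>0 .$$
Evaluating at $z/L$ and passing to the limit, we obtain
$$\Big|\int e^{-zt}\psi_\infty(dt)\Big|\le C|z|e^{-t_1\Re z},\qquad\Re z>0 .$$
Divide this Laplace transform by $z^3$ and invert it along a line $\Re z=\xi$. Letting $\xi\to\infty$ shows that $\int(y-t)_+^2\,\psi_\infty(dt)=0$ for $y<t_1$. Thus $\psi_\infty$ is supported in $[t_1,t_2]$, and
$$1=\int\Big(t-\frac{t_1+t_2}2\Big)\psi_\infty(dt)\le\ell\,\frac{t_2-t_1}2 .$$
This is the required bound. ∎

The last lemma shows that the upper part of such a perturbation cannot be detected. Let $\chi_m(s)=\min\{1,(s-T_m+1)_+\}$, and let $E$ be standard exponential.

**Lemma 5.** *Let $Q_0(s)=c_0+\gamma s+g_{\mu_0}(s)$ with $\gamma>0$ and $\mu_0\ge0$. Let $P(0)=0$, and assume that the Lipschitz constant $N(s)$ of $P$ on $[0,s]$ is at most $\gamma/2$ for all $s$. Then the Kullback–Leibler divergence of the law of $(Q_0+P)(E)$ from that of $Q_0(E)$ is at most*
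$$C\int_0^\infty N^2(s)e^{-s}\,ds,$$
*where $C$ depends only on upper bounds for $1/\gamma$ and $\|\mu_0\|$. If $p$ satisfies (3) and $P=\sigma\chi_mp$ with $|\sigma|\le1$, the integral is $o(1/m)$, uniformly in $p$ and $\sigma$.*

**Proof of Lemma 5.** The map $\tau=Q_0^{-1}\circ(Q_0+P)$ is a bi-Lipschitz bijection of $[0,\infty)$. By a change of variables and an integration by parts, the divergence equals
$$\mathbb E[\tau(E)-E-\log\tau'(E)]=\mathbb E[\tau'(E)-1-\log\tau'(E)].$$
We have $\gamma\le Q_0'\le\gamma+\|\mu_0\|$ and $|Q_0''(s)|\le\|\mu_0\|/s$. Therefore $|\tau(s)-s|\le sN(s)/\gamma\le s/2$, and $|Q_0'(\tau(s))-Q_0'(s)|\le CN(s)$. It follows that $\tau'=(Q_0'+P')/(Q_0'\circ\tau)$ is bounded away from $0$ and satisfies $|\tau'-1|\le CN$. This proves the first claim.

For the second, (3) gives $|p'|\le2/L$, so $N\le3/L$ for large $m$. Also $N=0$ on $[0,T_m-1]$ and $N(s)\le2m^{-b}e^{(s-T_m)_+/2}$. Splitting the integral at $2L$ bounds it by
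$$CLm^{-2b}e^{-T_m}+m^{-2}=CLe^{-\sqrt L}m^{-1}+m^{-2}=o(1/m).\qquad∎$$

### A.2 Proofs of the main results

**Proof of Proposition 1.** Apply Lemma 1 with a slightly larger $\theta$ and with $T-\sqrt T$ in place of $T$. After decreasing $c$, every $p(s)=c_0+\varepsilon s+g_\mu(s-\sqrt T)$ satisfies
$$\Big|\int g_\mu(s-\sqrt T)\,\nu(ds)\Big|\le\|\nu\|\Big(e^{-cT}\sup_{[\sqrt T,T]}|p|+e^{-\theta rT}\|\mu\|\Big).$$
The integral on the left is a linear functional of the pair $(p,\mu)$. Extend it, with the same bound, to all pairs made of a continuous function on $[\sqrt T,T]$ and a finite measure on $S$. The extension has the form $\int p\,d\psi+\Lambda(\mu)$, with $\|\psi\|\le e^{-cT}\|\nu\|$ and $\|\Lambda\|\le e^{-\theta rT}\|\nu\|$. Taking $\mu=0$ gives the two moment conditions. Taking $\mu=\delta_z$ gives the last inequality. ∎

We record a consequence. If (M) holds, $\sqrt T>s_0$, $\int d\nu=0$ and $\int s\,\nu(ds)=1$, then integrating that inequality against $e^{-z(\sqrt T-s_0)}|\mu|(dz)$ gives
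$$\Big|\int Q(s|x)\,(\nu-\psi)(ds)-\gamma(x)\Big|\le\|\mu\|\,\|\nu\|\,e^{-\theta rT}. \tag{5}$$

**Proof of Theorem 1.** Let $k=Mu(M)$. Then $k/v\to1$ and $T/L\to a$ in probability, and $v=m^{1-a+o(1)}$. Writing $Q=Q(\cdot|x)$, we have
$$\widetilde\gamma-\gamma(x)=\Big[\int Q\,d(\nu_T-\psi_T)-\gamma(x)\Big]-\int(\widehat Q-Q)\,d\psi_T+\int(\widehat Q-Q)\,d\nu_T .$$
The first term is $o_{\mathbb P}(v^{-1/2})$ by (5), because $\theta ra>(1-a)/2$. The second is $e^{-cT}O_{\mathbb P}(\omega_n+k^{-1/2})=o_{\mathbb P}(v^{-1/2})$, by Lemma 2 with $\lambda=1/2$.

For the third term, we check that $\int e^{\lambda s}|\nu_0|(ds)<\infty$ for $0<\lambda<1/2$. Since $\Psi=\Phi+t\Phi'\le\Phi$ almost everywhere, we have $|\Psi|\le2\Phi-\Psi$. The integral $\int_0^1t^{-\lambda}\Phi(t)\,dt$ is finite by the Cauchy–Schwarz inequality. Moreover
$$\int_\eta^1t^{-\lambda}\Psi(t)\,dt=\Phi(1)-\eta^{1-\lambda}\Phi(\eta)+\lambda\int_\eta^1t^{-\lambda}\Phi(t)\,dt$$
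is bounded as $\eta\downarrow0$, because $\eta\Phi^2(\eta)\le\int\Phi^2$. This proves the claim.

With probability tending to one, $\widehat E(T)\ge T-1$. Also $|Q'-\gamma(x)|\le Ce^{-rT}$ on $[T-1,\infty)$. Lemma 2 then yields
$$\int(\widehat Q-Q)\,d\nu_T=\gamma(x)\Big(\int\widehat E\,d\nu_T-1\Big)+O_{\mathbb P}\big(\omega_n+e^{-rT}k^{-\lambda}\big).$$
For $\lambda$ close enough to $1/2$, the remainder is $o_{\mathbb P}(v^{-1/2})$.

Given $M$, summation by parts and Rényi's representation show that $\int\widehat E\,d\nu_T$ is distributed as $k^{-1}\sum_{i\le k}\Phi(i/k)E_i'$, with independent standard exponential variables $E_i'$. Since $\Phi$ is nonincreasing and square-integrable, as $k\to\infty$,
$$0\le1-\frac1k\sum_{i\le k}\Phi(i/k)\le\int_0^{1/k}\Phi=o(k^{-1/2}),$$
$$\frac1k\sum_{i\le k}\Phi^2(i/k)\to\int_0^1\Phi^2,\qquad\frac{\Phi^2(1/k)}k\to0 .$$
Lindeberg's theorem gives the stated limit conditionally on $M$, and hence unconditionally. ∎

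**Proof of Theorem 2.** Let $b=(1-a)/2\in(b_*,1/2)$, so that $v^{1/2}=m^{b+o(1)}$. Fix $0<\eta<b-\kappa(b)$.

*The bandwidths.* Put $h_1=1/2$, and define recursively
$$m_j=n_jh_j,\qquad L_j=\log m_j,\qquad h_{j+1}=j/n_j .$$
The integers $n_j$ are chosen so that $L_1$ is large and $L_{j+1}\ge(j+1)L_j$. Then $h_{j+1}\le h_j/4$. Set $h(n)=h_j$ for $n_{j-1}<n\le n_j$, with $n_0=0$. On this range $j-1<m\le m_j$, so $h\to0$ and $m\to\infty$.

*The models.* Let $p$ be the profile of Lemma 4 for $m_j$, and put $p_j=m_j^{-\eta}(p-p(0))$. This profile still satisfies (3). Denote its measure by $\mu_j$ and its slope by $\varepsilon_j$. Then
$$p_j(0)=0,\qquad\sup_{[0,T_{m_j}]}|p_j|\le2m_j^{-b-\eta},\qquad\varepsilon_j\ge m_j^{-\kappa(b)-\eta-o(1)} .$$
Let $J(y)=\min\{1,(2-y)_+\}$ and $\mu_*=\delta_r+\sum_j|\mu_j|$. For signs $\sigma=(\sigma_j)$, define
$$P_j(s|x')=p_j(s)\,J\Big(\frac{x'}{h_j}\Big)\max\Big\{\chi_{m_j}(s),\,J\Big(\frac{x'}{2h_{j+1}}\Big)\Big\},$$
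$$Q_\sigma(s|x')=s+g_{\mu_*}(s)+\sum_j\sigma_jP_j(s|x').$$
Each $P_j$ vanishes at $s=0$ and is $3/L_j$-Lipschitz in $s$. So $Q_\sigma$ is jointly continuous and strictly increasing in $s$.

At $x=0$, $Q_\sigma$ is a profile with slope $\gamma_\sigma=1+\sum_j\sigma_j\varepsilon_j$, and (M) holds. At every other point, only finitely many $P_j$ are nonzero, so $Q_\sigma$ agrees with a profile for large $s$. In both cases the measure of the profile dominates $\delta_r$. Hence $\Delta(t|x')$ is asymptotic to a positive multiple of $t^{-r}$, which gives (S).

*The oscillation.* Let $n_{j-1}<n\le n_j$. On $[0,2h_j]$, $P_i=p_i$ for all $i<j$. On $[0,h_j]$, $P_j$ depends on $x'$ only for $s\le T_{m_j}$. For large $j$ and $i>j$, the range of $s$ in the definition of $\omega_n$ is contained in $[0,T_{m_i}]$. Therefore
$$\omega_n\le\sum_{i\ge j}2m_i^{-b-\eta}=O(m^{-b-\eta}),$$
and (O) holds.

*The lower bound.* At $n=n_j$, compare $Q_\sigma$ with the model obtained by deleting the terms $i\ge j$. The two agree for $x'>2h_j$. For $x'\le2h_j$, the reduced model has the form required of $Q_0$ in Lemma 5, with uniformly bounded constants. The conditional divergence is thus $o(1/m_j)$ for $4h_{j+1}<x'\le2h_j$, and at most $C/L_j^2$ for $x'\le4h_{j+1}$. For the whole sample, the divergence is at most
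$$2m_j\,o(1/m_j)+4Cj/L_j^2\to0,$$
uniformly in $\sigma$.

By Pinsker's inequality, flipping $\sigma_j$ changes the law of the sample by $o(1)$ in total variation, while it changes $\gamma_\sigma$ by $2\varepsilon_j$. The average of $\mathbb P_\sigma(|\gamma_{n_j}-\gamma_\sigma|\ge\varepsilon_j)$ over independent uniform signs is therefore at least $1/2-o(1)$. By the reverse Fatou lemma, some $\sigma$ satisfies
$$\limsup_j\mathbb P_\sigma(|\gamma_{n_j}-\gamma_\sigma|\ge\varepsilon_j)\ge\tfrac12 .$$
Since $v^{1/2}\varepsilon_j\to\infty$ along $n_j$, the proof is complete. ∎

**Proof of Theorem 3.** *Lower bounds.* Take $p$, $\mu$ and $\varepsilon$ from Lemma 4. Choose $\ell=\ell_n>0$ so small that
$$n\,\mathbb P\big(d(x,X)\in[0,\ell]\cup(h,h+\ell]\big)\to0 .$$
Let $\gamma_0\in(\gamma_1,\gamma_2)$, $\mu_0=(A/2)\delta_r+|\mu|$ and $Q_0(s)=\gamma_0s+g_{\mu_0}(s)$. With $y=d(x,x')$, set
$$Q_\pm(s|x')=Q_0(s)\pm p(s)\max\Big\{\chi_m(s),\Big(1-\frac y\ell\Big)_+\Big\}\Big(1-\frac{(y-h)_+}\ell\Big)_+ .$$
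For large $n$ these functions are jointly continuous and strictly increasing in $s$. As in the preceding proof, they satisfy (S) everywhere with $\rho=-r$. At $x$ they satisfy (M), with index $\gamma_0\pm\varepsilon$ and measure $e^{-zs_0}(\mu_0\pm\mu)(dz)$, whose mass is at most $A$. Their oscillation on the ball is at most $\sup_{[0,T_m]}|p|\le m^{-b}$. Both thus belong to $\mathcal P_n(b)$.

With probability tending to one, $M\le2m$ and no distance $d(x,X_i)$ lies in $[0,\ell]\cup(h,h+\ell]$. Given such covariates, Lemma 5 shows that the divergence of either sample from a sample generated by $Q_0$ tends to $0$. The total variation distance between the two sample laws therefore tends to $0$. Their indices differ by $2\varepsilon$, so $R_n(b)\ge\varepsilon$ for large $n$. Lemma 4 gives both lower bounds.

*Upper bound in i).* Choose $2b/(\pi r)<\tau_1<\tau_2<1-2b$, and $\theta<\pi/2$ with $\theta r\tau_1>b$. Let
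$$\nu=\frac{\delta_{\tau_2L}-\delta_{\tau_1L}}{(\tau_2-\tau_1)L},$$
and let $\psi$ be given by Proposition 1 with $T=\tau_1L$. By (5) and Lemma 2, uniformly on $\mathcal P_n(b)$,
$$\Big|\int\widehat Q\,d(\nu-\psi)-\gamma(x)\Big|\le\frac{(2+o(1))\,m^{-b}}{(\tau_2-\tau_1)L}+O(m^{-\theta r\tau_1})+O_{\mathbb P}(m^{(\tau_2-1)/2}).$$
The last two terms are $o_{\mathbb P}(m^{-b}/L)$. The difference $\tau_2-\tau_1$ can be taken arbitrarily close to $1-b/b_*$, which proves i).

*Upper bound in ii).* We use the Ohsawa–Takegoshi theorem [14] in the following form. There is an absolute constant $C$ such that, for every bounded subharmonic function $\phi$ on the unit disc, some holomorphic $F$ satisfies $F(0)=1$ and $\int|F|^2e^{-\phi}\le Ce^{-\phi(0)}$, the integral being with respect to area.

The map $z\mapsto z/(1+z)$ sends $\Pi$ onto the disc and has derivative $(1+z)^{-2}$. Transporting the weight $2LH$ by this map, and writing $\kappa=\kappa(b)$, we obtain a holomorphic function $F_1$ on $\Pi$ with
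$$F_1(0)=1,\qquad\int_\Pi|F_1|^2m^{-2H}\le Cm^{-2\kappa}.$$
Fix $\eta\in(0,1/8)$. By uniform continuity, choose $\eta'\in(0,\eta)$ such that $|H(z)-H(z')|\le\eta$ whenever $|z-z'|\le\eta'$. The mean value inequality on discs of radius $\eta'$ shows that $f(z)=F_1(z)(1+z)^{-3}$ satisfies
$$f(0)=1,\qquad|f(z)|\le C|1+z|^{-3}\,m^{H(z)-\kappa+\eta}\quad\text{for }\Re z\ge-\tfrac12+\eta'. \tag{6}$$
Define
$$w(s)=\frac1{2\pi i}\int_{\Re z=\xi}f(z)e^{zs}\,dz .$$
By (6), $w$ is continuously differentiable and does not depend on $\xi\ge-1/2+\eta'$. Letting $\xi\to\infty$ shows that $w=0$ on $(-\infty,0]$. By Fourier inversion, its Laplace transform is $f$. The choices $\xi=0$ and $\xi=-1/2+\eta'$, together with Lemma 3, give
$$|w(s)|+|w'(s)|\le Cm^{-\kappa+\eta}\min\big\{m^b,\ m^{1/2}e^{-(1/2-\eta')s}\big\}. \tag{7}$$

Consider the real part of $-\int_0^\infty\widehat Q(s_0+1+s)\,w'(s)\,ds$ as an estimator. Integration by parts, (6) and the equality $H=0$ on $S$ give
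$$-\int_0^\infty Q(s_0+1+s|x)\,w'(s)\,ds=\gamma(x)+\int_Se^{-z}f(z)\,\mu(dz)=\gamma(x)+O(m^{-\kappa+\eta}).$$
By (7), splitting the first integral below at $2L$,
$$m^{-b}\int_0^\infty|w'|=O(Lm^{-\kappa+\eta}),\qquad\int_0^\infty(e^s/m)^{1/2-2\eta'}|w'(s)|\,ds=O(m^{-\kappa+3\eta}).$$
Lemma 2, with $\lambda=1/2-2\eta'$, shows that the error of the estimator is $O_{\mathbb P}(m^{-\kappa+3\eta})$, uniformly on $\mathcal P_n(b)$. Since $\eta$ is arbitrary, $R_n(b)\le m^{-\kappa(b)+o(1)}$. The inequality $\kappa(b)<b$ is part of Lemma 3. ∎
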